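# Unique Bispectrum Inversion among Nonzero-Mean Signals with Zero Duty Cycle and Positive Spectral Occupancy

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-limited signal is determined by its bispectrum, up to a shift, because its Fourier transform is analytic. We prove a uniqueness theorem that needs no analyticity. Let $f$ and $g$ be integrable, finite-energy signals on the line with nonzero mean, each nonzero on only $o(T)$ of the interval $[-T,T]$. If the spectrum of $f$ fills a fixed positive fraction of some arbitrarily long frequency bands, then equal bispectra force $g$ to be a shift of $f$. Neither density condition can be dropped. To show this for the spectral condition, we construct a frequency set of uniform density zero that carries no bispectrum. Every real step pulse can be changed on a set of arbitrarily small measure so that its spectrum lies in this set. This also answers, with a smooth function, a question of Nazarov and Olevskii on supports of finite measure.

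## 1. Introduction

Third-order statistics retain the Fourier phase that the power spectrum discards, while remaining invariant to shifts. This makes them useful in imaging [1], object reconstruction [2] and multireference alignment [3]. In each application, one must first know which signals these statistics identify.

The *bispectrum function* (BF) of $f\in L^1(\mathbb R)$ is
$$B_f(\xi,\eta)=\hat f(\xi)\,\hat f(\eta)\,\overline{\hat f(\xi+\eta)}.\tag{1}$$
Inverting (1) amounts to passing phase information between frequencies, and gaps in the spectrum can block this passage.

Classical results exclude such gaps. A compactly supported signal has an entire Fourier transform and is determined by its BF [1, 4]. Jaming and Kolountzakis [5] treated further conditions of analytic type, as well as indicators of open sets whose gaps are bounded below. They showed that no fixed order of correlation determines general nonnegative signals, and asked whether the BF determines a set of finite measure. More recent recovery guarantees assume a nonvanishing Fourier transform [3, 6]. Pinilla, Mishra and Sadler [7] considered generic discrete signals with finite spectral or temporal support.

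Their work suggests asking what the sizes of the two supports alone imply about uniqueness. Once the temporal support is unbounded, smallness no longer excludes spectral gaps. A support of finite measure forces a spectrum of infinite measure [8], but that spectrum can omit an interval [9] and can even have density zero [10]. Nazarov and Olevskii [10] asked whether it can have *uniform* density zero.

In this paper, we prove uniqueness among integrable, finite-energy signals of nonzero mean and zero duty cycle, provided the spectrum has positive upper uniform density (Theorem 1). The temporal supports may have infinite measure, no decay rate is imposed, and the spectral gaps may be arbitrarily long. We then prove a correction theorem in the style of Menshov [11] for a spectrum of uniform density zero (Theorem 2). It implies that *any* two nonnegative step pulses acquire the same BF after a change on a set of arbitrarily small measure.

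The first proof combines a matrix version of the Cauchy-transform argument from gap theorems [12] with a time–bandwidth dimension count as in [13]. The second adapts the low-degree interpolation of parity on the middle layers of the Boolean cube [14]. Its frequency sets resemble those of Kříž [15], and it places successive corrections at rapidly increasing frequencies, as in [10].

Throughout, $e(t)=e^{2\pi it}$, $\hat f(\xi)=\int f(t)e(-\xi t)\,dt$, and $|\cdot|$ denotes the Lebesgue measure of a set. Vectors and matrices are in boldface, and $(\cdot)^H$ is the conjugate transpose. For an $N\times N$ matrix, $\|\mathbf A\|_{\rm av}=N^{-1/2}\|\mathbf A\|_F$, so that $|\operatorname{tr}\mathbf A|\le N\|\mathbf A\|_{\rm av}$.

## 2. Problem Formulation

The trivial ambiguity of (1) is the shift $f\mapsto f(\cdot-\tau)$. We measure the two supports as follows.

**Definition 1 (Duty cycle).** The temporal support of $f$ is $\mathcal E_f=\{t:f(t)\ne0\}$. The signal has *zero duty cycle* if $|\mathcal E_f\cap[-T,T]|=o(T)$.

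**Definition 2 (Spectral occupancy).** For a measurable set $\mathcal S$, let
$$\operatorname{occ}(\mathcal S)=\lim_{R\to\infty}\ \sup_{a\in\mathbb R}\frac{|\mathcal S\cap[a,a+R]|}{R}.$$
The limit exists by subadditivity. The spectrum $\Sigma_f$ is the closure of $\{\hat f\ne0\}$, and the *spectral occupancy* of $f$ is $\operatorname{occ}(\Sigma_f)$.

A nonzero time-limited signal has zero duty cycle and occupancy one.

**Theorem 1.** *Let $f,g\in L^1(\mathbb R)\cap L^2(\mathbb R)$ be complex-valued, with $\hat f(0)\neq0$ and $\operatorname{occ}(\Sigma_f)>0$. Assume that both have zero duty cycle or, more generally, that*
$$\liminf_{T\to\infty}\frac{|\mathcal E_f\cap[-T,T]|+|\mathcal E_g\cap[-T,T]|}{T}=0.\tag{2}$$
*If $B_f=B_g$, then $g=f(\cdot-\tau)$ for some $\tau\in\mathbb R$.*

The proof uses the following gap theorem for matrices.

**Proposition 1.** *Let $f,g\in L^1\cap L^2$ satisfy (2), and let $h,\kappa>0$. For a set $\mathcal X\subset h\mathbb Z$ of $N$ points and unimodular numbers $(\varphi_a)_{a\in\mathcal X}$, define*
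$$\boldsymbol\Delta(s)[a,b]=\hat f(a-b+s)-\overline{\varphi_a}\varphi_b\,\hat g(a-b+s),\qquad a,b\in\mathcal X.$$
*Suppose there is a sequence of such data in which $\mathcal X$ lies in an interval of length $R\to\infty$, $N\ge\kappa R$, and*
$$\int_{-h/2}^{h/2}\|\boldsymbol\Delta(s)\|_{\rm av}^2\,ds\to0.\tag{3}$$
*Then $f=g$.*

*Proof.* Suppose $f\ne g$. We construct a determinant that decays exponentially away from the real axis but has too few poles to do so. All $o(1)$ terms refer to the given sequence.

**Step 0: A Cauchy transform.** Let $a_0$ be the midpoint of the interval containing $\mathcal X$. Put $\mathbf v(t)[a]=e(-(a-a_0)t)$, $\boldsymbol\Phi=\operatorname{diag}(\varphi_a)$, and
$$\mathbf W=f\,\mathbf v\mathbf v^H-g\,\boldsymbol\Phi^H\mathbf v\mathbf v^H\boldsymbol\Phi,\qquad 
\mathbf F(z)=\frac1{2\pi i}\int\frac{\mathbf W(t)}{t-z}\,dt .$$
The Fourier transform of $\mathbf W$ is $\boldsymbol\Delta$. Writing $y=\operatorname{Im}z$, we therefore have
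$$\mathbf F(z)=\int_0^\infty\boldsymbol\Delta(s)e(sz)\,ds\quad(y>0),\qquad 
\mathbf F(z)=-\int_{-\infty}^0\boldsymbol\Delta(s)e(sz)\,ds\quad(y<0).$$

Since $\mathcal X\subset h\mathbb Z$, the integral of $\|\boldsymbol\Delta\|_{\rm av}^2$ over any interval of length $h/2$ is at most $2\|f\|_2^2+2\|g\|_2^2$. Split each half-line into such intervals, apply Cauchy–Schwarz, and use (3) on the first interval. Uniformly in nonreal $z$, this gives
$$\|\mathbf F(z)\|_{\rm av}\le\omega(y)+o(1),\qquad \omega(y)=\frac{C}{e^{\pi h|y|}-1},\tag{4}$$
where $C$ depends only on $f,g,h$.

Every diagonal entry of $\mathbf F$ is the Cauchy transform of $f-g$. By the formulas above, this transform is nonzero at some nonreal point $z_0$. Denote its modulus there by $3\alpha$, and put $y_0=\operatorname{Im}z_0$. Then $|\operatorname{tr}\mathbf F(z_0)|=3\alpha N$.

**Step 1: Approximation with few poles.** Fix $T\ge\max(1,2|z_0|)$ and set
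$$\mathcal Y=(\mathcal E_f\cup\mathcal E_g)\cap[-2T,2T],\qquad \rho=\frac{|\mathcal Y|+1}{4T}.$$
By (2), $\rho\to0$ along some sequence $T\to\infty$. We assume $\rho\le1$.

If $u$ is supported in $[-2T,2T]$, periodization with period $1/h$ gives $\sum_k|\hat u(kh)|^2\le C_T^2\|u\|_2^2$, where $C_T^2=4T+1/h$. Hence every bounded $\mu$ supported there satisfies
$$\Big\|\int\mathbf W\mu\,dt\Big\|_{\rm av}\le C_T\big(\|f\mu\|_2+\|g\mu\|_2\big).\tag{5}$$

Given $0<\theta<|y_0|$, choose a finite union $\mathcal J$ of disjoint intervals $\mathcal J_k$, with midpoints $c_k$ and lengths $0<\ell_k\le\theta$, such that
$$|\mathcal J|\le4T\rho,\qquad \|f\|_{L^2(\mathcal Y\setminus\mathcal J)}+\|g\|_{L^2(\mathcal Y\setminus\mathcal J)}\le\theta .$$
Let $n_k=\lceil10\ell_kR\rceil$, and let $\mathbf p_k$ be the Taylor polynomial of $\mathbf v$ at $c_k$ of degree $n_k-1$. On $\mathcal J_k$, every entry of $\mathbf v-\mathbf p_k$ has modulus at most
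$$(\pi R\ell_k/2)^{n_k}/n_k!\le2^{-n_k}.$$
Define
$$\mathbf W_k=\int_{\mathcal Y\cap\mathcal J_k}\big(f\,\mathbf p_k\mathbf v^H-g\,\boldsymbol\Phi^H\mathbf p_k\mathbf v^H\boldsymbol\Phi\big)\,dt .$$
Its columns lie in the span of the coefficients of $\mathbf p_k$ and their images under $\boldsymbol\Phi^H$. Thus, for large $R$,
$$\operatorname{rank}\mathbf W_k\le2n_k\le21\ell_kR.\tag{6}$$
Since $N\le R/h+1$, the Taylor estimate also gives $\sum_k\|\mathbf W_k-\int_{\mathcal Y\cap\mathcal J_k}\mathbf W\|_{\rm av}=o(1)$.

The function
$$\mathbf G(z)=\frac1{2\pi i}\left(\sum_k\frac{\mathbf W_k}{c_k-z}+\int_{|t|>2T}\frac{\mathbf W(t)}{t-z}\,dt\right)$$
is meromorphic in $|z|<2T$. On $\mathcal J_k$ we have $|(t-z)^{-1}-(c_k-z)^{-1}|\le\theta/y^2$, so (5) yields
$$2\pi\|\mathbf F(z)-\mathbf G(z)\|_{\rm av}\le\frac{C_T\theta+o(1)}{|y|}+\frac{C_T(\|f\|_2+\|g\|_2)\,\theta}{y^2}.$$
Given $\epsilon>0$, take first $\theta$ small and then $R$ large. Together with (4), this gives, for all nonreal $z$,
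$$\|\mathbf F(z)-\mathbf G(z)\|_{\rm av}\le\epsilon(1+y^{-2}),\qquad 
\|\mathbf G(z)\|_{\rm av}\le\omega(y)+2\epsilon(1+y^{-2}).\tag{7}$$

**Step 2: A large determinant.** For small $\epsilon$, (7) gives
$$|\operatorname{tr}\mathbf G(z_0)|\ge2\alpha N,\qquad \|\mathbf G(z_0)\|_{\rm av}\le C_0:=\omega(y_0)+1.$$
Let $m$ be the number of singular values of $\mathbf G(z_0)$ that are at least $\alpha$. The sum of all singular values bounds the trace, so $2\alpha N\le\alpha N+C_0\sqrt{mN}$. Consequently
$$m\ge\beta N\ge\beta\kappa R,\qquad \beta=(\alpha/C_0)^2.$$
Neither $\alpha$ nor $\beta$ depends on $T$.

Let the $N\times m$ matrices $\mathbf P$ and $\mathbf Q$ contain the corresponding left and right singular vectors, and put $\Theta(z)=\det(\mathbf P^H\mathbf G(z)\mathbf Q)$. Then
$$|\Theta(z_0)|\ge\alpha^m,\qquad |\Theta(z)|^{1/m}\le\beta^{-1/2}\|\mathbf G(z)\|_{\rm av}.\tag{8}$$
The second bound is the arithmetic–geometric mean inequality for squared singular values. By multilinearity of the determinant, the pole of $\Theta$ at $c_k$ has order at most $\operatorname{rank}\mathbf W_k$.

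**Step 3: Jensen's formula.** Let $\langle\cdot\rangle$ denote the average over the circle $|z-z_0|=T$. Jensen's formula and (6) give
$$\log|\Theta(z_0)|\le\langle\log|\Theta|\rangle+21R\sum_k\ell_k\log^+\frac{T}{|c_k-z_0|}.$$
For $t\in\mathcal J_k$ we have $|t-z_0|\le2|c_k-z_0|$. The last sum is therefore at most
$$\int_{\mathcal J}\log^+\frac{2T}{|t-\operatorname{Re}z_0|}\,dt\le\int_{-2T\rho}^{2T\rho}\log\frac{2T}{|t|}\,dt=4T\rho\log\frac e\rho .$$
Divide by $m$ and insert (7) and (8). The resulting inequality no longer involves $\theta$ or $R$. Letting $\epsilon\downarrow0$ by monotone convergence gives
$$\log(\alpha\sqrt\beta)\le\langle\log\omega(y)\rangle+\frac{84}{\beta\kappa}\,T\rho\log\frac e\rho .$$

Now $\log\omega(y)\le\log C-\pi h|y|+\log(1+1/(\pi h|y|))$. The last term has an average bounded independently of $T$, and $\langle|y|\rangle\ge2T/\pi$. Hence
$$2h-\frac{C'}T\le\frac{84}{\beta\kappa}\,\rho\log\frac e\rho,$$
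with $C'$ independent of $T$. This is impossible when $T\to\infty$ and $\rho\to0$. ∎

*Proof of Theorem 1.*

**Step 0: Removing the shift.** The value $B_f(0,0)$ gives $\hat f(0)=\hat g(0)$. The row $B_f(\xi,0)$ then gives $|\hat f|=|\hat g|$. On the open set $\Lambda=\{\hat f\ne0\}$, the function $\varphi=\hat g/\hat f$ is continuous and unimodular, and
$$\varphi(\xi-\eta)=\varphi(\xi)\overline{\varphi(\eta)}\qquad\text{whenever }\xi,\eta,\xi-\eta\in\Lambda.\tag{9}$$
It follows that $\varphi(\xi)=e(-\tau\xi)$ on some interval $[-\delta,\delta]\subset\Lambda$. Shifting $g$ preserves (2), so we may assume $\tau=0$. By (9), $\varphi$ then takes equal values at any two points of $\Lambda$ within distance $\delta$. It remains to show $f=g$.

**Step 1: Finding well-filled cells.** Let $\mathcal U_j$ be the union of the half-open dyadic cells of length $2^{-j}$ that meet $\Lambda$. These sets decrease, and each contains $\Sigma_f$ up to a null set. Thus $\operatorname{occ}(\mathcal U_j)$ decreases to some $d>0$. Fix $i\ge0$ such that $h:=2^{-i}\le\delta$ and $\operatorname{occ}(\mathcal U_i)<1.1d$.

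For each $j>i$, choose an interval $\mathcal I$ with integer endpoints and length $R\ge j$ such that
$$|\mathcal U_j\cap\mathcal I|\ge0.98\,dR,\qquad|\mathcal U_i\cap\mathcal I|\le1.1\,dR .$$
Let $\mathcal X$ consist of those $a\in h\mathbb Z$ for which $\mathcal C_a=[a,a+h)$ lies in $\mathcal I$ and $|\mathcal U_j\cap\mathcal C_a|\ge0.8h$. Its cardinality $N$ satisfies $0.98\,dR\le Nh+0.88\,dR$. Hence $N\ge\kappa R$ with $\kappa=d/(10h)$, which is independent of $j$. Let $\varphi_a$ be the constant value of $\varphi$ on $\Lambda\cap\mathcal C_a$.

**Step 2: Verifying (3).** Take $a,b\in\mathcal X$ and $|s|\le h/2$, and put $\lambda=a-b+s$. The sets $\mathcal U_j\cap\mathcal C_a$ and $(\mathcal U_j\cap\mathcal C_b)+\lambda$ each have measure at least $0.8h$. Both lie in one interval of length $1.5h$, so they intersect. Therefore there are $\xi\in\Lambda\cap\mathcal C_a$ and $\eta\in\Lambda\cap\mathcal C_b$ with
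$$|\xi-\eta-\lambda|\le2^{1-j}\le\delta .$$

Let $\mathcal Z_j$ be the set of points of $\Lambda$ within distance $2^{1-j}$ of its complement. If $\lambda\in\Lambda\setminus\mathcal Z_j$, then $\xi-\eta\in\Lambda$, and (9) gives $\varphi(\lambda)=\varphi(\xi-\eta)=\varphi_a\overline{\varphi_b}$. In this case $\boldsymbol\Delta(s)[a,b]=0$. The entry also vanishes if $\lambda\notin\Lambda$, and its modulus never exceeds $2|\hat f(\lambda)|$. Summing over $b$ and averaging over $a$ gives
$$\int_{-h/2}^{h/2}\|\boldsymbol\Delta(s)\|_{\rm av}^2\,ds\le4\int_{\mathcal Z_j}|\hat f|^2 .$$
Because $\Lambda$ is open, the sets $\mathcal Z_j$ decrease to the empty set, and the right side tends to zero. Proposition 1 gives $f=g$. ∎

In particular, the question in [5] has a positive answer for sets whose indicator has positive spectral occupancy. Occupancy can also be checked in the time domain.

**Corollary 1.** *Let $f\in L^1$ have nonzero mean, zero duty cycle, bounded variation and at least one jump. Then $B_f$ determines $f$, up to a shift, among all signals in $L^1\cap L^2$ with zero duty cycle.*

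*Proof.* The signal is bounded, so $f\in L^2$. Its derivative is a finite measure $\nu$ with an atom, and $\hat\nu(\xi)=2\pi i\xi\hat f(\xi)$. Wiener's lemma states that
$$\frac1{2R}\int_{-R}^R|\hat\nu|^2\longrightarrow\sum_t|\nu(\{t\})|^2,$$
and this limit is positive. Since $\hat\nu$ is bounded, $\operatorname{occ}(\Sigma_f)>0$, and Theorem 1 applies. ∎

A variation on the known examples [4, 5] shows that no positive duty cycle can replace zero in Theorem 1. Let $p$ be the indicator of $\mathbb Z+[0,\epsilon]$, with $0<\epsilon<1/2$ irrational, and let $\hat k(\xi)=(1-3|\xi|)_+$. Put $f=kp$ and $g=k\,p(\cdot-\tfrac12)$. Both signals are nonnegative, with duty cycle $\epsilon$ and occupancy $2/3$. Their transforms vanish outside the bands $|\xi-n|<1/3$, $n\in\mathbb Z$, and differ by the factor $(-1)^n$ on the $n$-th band. Whenever $\xi$, $\eta$ and $\xi+\eta$ lie in these bands, the band indices add, so $B_f=B_g$. The signals are distinct and their transforms agree near zero, so they are not shifts of each other.

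## 3. Correction Algorithm

We now turn to zero occupancy. A *step pulse* is a real linear combination of indicators of finitely many bounded intervals. In sums of frequencies, repetitions are allowed.

**Theorem 2.** *For every integer $q\ge3$ there is a symmetric set $\mathcal V\subset\mathbb Z$, whose consecutive gaps tend to infinity, such that $\Gamma=\mathcal V+[-\frac32,\frac32]$ has the following properties.*

1. *A sum of an odd number $r\le q$ of points of $\Gamma$ has modulus at least $1$.*
2. *For every step pulse $u$ and every $\epsilon>0$, there is a real Schwartz function $\tilde u$ with $\Sigma_{\tilde u}\subset\Gamma$ and $|\{\tilde u\ne u\}|<\epsilon$.*

By the first property, $B_{\tilde u}\equiv0$. Also $\operatorname{occ}(\Gamma)=0$. Taking $u=1_{[0,1]}$ and $\epsilon<1$ therefore gives a nonzero function with support of finite measure and spectrum of uniform density zero, as asked in [10]. Unlike the example in [10], this function is not an indicator.

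Fix a real even Schwartz function $\psi$ with the following properties:

- $\hat\psi=1$ on $[-\frac12,\frac12]$, and $\hat\psi=0$ outside $[-\frac32,\frac32]$.
- $\sum_{j\text{ odd}}\hat\psi(\xi-j)=1$ for all $\xi$.
- $|\psi(t)|\le Ce^{-3\sqrt{|t|}}$.

For instance, let $\hat\psi$ be the convolution of $1_{[-1,1]}$ with an even Gevrey bump of order $3/2$ and integral one, supported in $[-\frac12,\frac12]$. Write $\psi_D(t)=D\psi(Dt)$.

The next result imitates each oscillation $e(jt)$, outside a small set, using widely separated frequencies.

**Proposition 2.** *Fix $q$. Let $b$ be a sufficiently large integer, $M=2^b$ and $\Omega=2^{11b^7}$. There are a symmetric set $\mathcal V\subset\mathbb Z\cap[-\Omega,\Omega]$, a $1$-periodic set $\mathcal N$, and trigonometric polynomials $w_j=\overline{w_{-j}}$ with frequencies in $\mathcal V$, indexed by odd $|j|\le2M^4$, such that:*

*(a) If a sum of $r\le q$ elements of $\mathcal V$ has modulus less than $M$, then it is zero and $r$ is even.*

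*(b) The set $\mathcal N\cap[0,1)$ consists of at most $\Omega$ intervals and has measure at most $M^{-3/2}$.*

*(c) We have $|w_j|\le e^{b^7}$ everywhere, and $|w_j(t)-e(jt)|\le e^{-\sqrt M}$ for $t\notin\mathcal N$.*

*Proof.* Put $n=2b^6$, $L=b^4$, $D=4M^4$ and $H=M^5$.

**Step 0: Interpolation.** For $\boldsymbol\theta\in(\mathbb R/\mathbb Z)^n$, let $K_l$ be the sum of the $l$-th binary digits of $\theta_1,\dots,\theta_n$. With $\{\cdot\}$ the fractional part and $z_l=e(j2^{-l})$,
$$e\Big(j\sum_i\theta_i\Big)=\prod_{i=1}^ne\big(j\{M\theta_i\}/M\big)\prod_{l=1}^bz_l^{K_l}.\tag{10}$$
Put $K_*=n/2-L$. Define $P_j(\boldsymbol\theta)$ by replacing each factor $z^K$ in the last product with
$$z^{K_*}\sum_{s=0}^{2L}\binom{K-K_*}{s}(z-1)^s .$$
This polynomial in $K$ equals $z^K$ at integers with $|K-n/2|\le L$. At all integers $0\le K\le n$, its modulus is at most $(2n)^{2L+1}$. Hence $|P_j|\le e^{b^6}$, and $P_j$ equals (10) whenever $|K_l-n/2|\le L$ for all $l\le b$.

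Expand the replaced product in the binary digits. Each monomial involves at most $2Lb=2b^5$ of the variables $\theta_i$. The corresponding term of $P_j$ is $1/M$-periodic in every other variable. Consequently, if $\hat P_j(\mathbf k)\ne0$, then $M$ divides all but at most $2b^5$ coordinates of $\mathbf k$.

**Step 1: Smoothing.** Let $Q_j$ be the convolution of $P_j$ with $\psi_D$ in each variable. Its frequencies keep the divisibility property and satisfy $|k_i|\le6M^4$. Also $|Q_j|\le\|\psi\|_1^ne^{b^6}\le e^{b^7}$.

Call $\boldsymbol\theta$ *good* if $|K_l-n/2|\le L$ for all $l\le b$, and $\{M\theta_i\}\in[M^{-2},1-M^{-2})$ for all $i$. Moving each coordinate of a good point by less than $M^{-3}$ preserves its first $b$ digits. The convolution reproduces (10), because $|j|\le D/2$. Thus, at good points,
$$\Big|Q_j(\boldsymbol\theta)-e\Big(j\sum_i\theta_i\Big)\Big|\le(e^{b^6}+1)\,n\,\|\psi\|_1^{n-1}\int_{|t|\ge4M}|\psi|\le e^{-\sqrt M}.$$

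**Step 2: Restriction to a line.** Set $\boldsymbol\theta(t)=(Ht,H^2t,\dots,H^nt)$ and
$$w_j(t)=e\Big(jt-j\sum_iH^it\Big)\,Q_j(\boldsymbol\theta(t)).$$
Let $\mathcal N$ be the set of $t$ for which $\boldsymbol\theta(t)$ is not good. Then $w_{-j}=\overline{w_j}$, and (c) holds.

Goodness depends only on the first $3b$ digits of each $\theta_i(t)$. These form disjoint blocks of the digits of $t$, so they are independent fair bits when $t$ is uniform on $[0,1)$. Hoeffding's inequality gives
$$|\mathcal N\cap[0,1)|\le2b\,e^{-b^2}+2nM^{-2}\le M^{-3/2}.$$
The set $\mathcal N$ is a union of dyadic intervals of length $H^{-n-1}\ge1/\Omega$. This proves (b).

**Step 3: The frequencies.** Let $\mathcal V$ consist of all integers
$$j+\sum_{i=1}^n(k_i-j)H^i,$$
where $j$ is odd, $|j|\le2M^4$, $|k_i|\le6M^4$, and $M$ divides all but at most $2b^5$ of the $k_i$. This set is symmetric, lies in $[-\Omega,\Omega]$, and contains the frequencies of every $w_j$.

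A sum of $r\le q$ such integers has the form $J+\sum_i(S_i-J)H^i$, where $J$ is the sum of their indices $j$ and $S_i$ is the sum of their coordinates $k_i$. All coefficients have modulus at most $8qM^4\le H/4$. If the sum has modulus less than $M$, it follows that $S_i=J$ for every $i$ and that the sum equals $J$.

Since $2qb^5<n$, there is an $i$ for which all $r$ coordinates $k_i$ are multiples of $M$. Hence $M$ divides $J$, and so $J=0$. As $J$ is a sum of $r$ odd integers, $r$ is even. This proves (a). ∎

*Proof of Theorem 2.*

**Step 0: The spectrum.** Choose $b_1$ large and put $b_{m+1}=b_m^8$. Attach the subscript $m$ to the objects that Proposition 2 gives for $b_m$. Then $M_{m+1}\ge\Omega_m^2$. Let $\mathcal V=\bigcup_m\mathcal V_m$. By (a), the elements of $\mathcal V_m$ have moduli in $[M_m,\Omega_m]$ and differ by at least $M_m$. The gaps of $\mathcal V$ therefore tend to infinity.

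Suppose $r\le q$ points of $\Gamma$ have a sum of modulus less than $1$. The corresponding elements of $\mathcal V$ have a sum of modulus at most $2q$. Those from the highest block $\mathcal V_m$ present then have a sum of modulus less than $M_m$. By (a), they are even in number and sum to zero. Removing them and repeating shows that $r$ is even. This proves property 1.

**Step 1: One correction.** Write $M=M_m$ and $\|v\|_{\rm w}=\sup_t|v(t)|e^{\sqrt{|t|}}$. For $\|v\|_{\rm w}<\infty$, define
$$\mathsf S_mv=\psi_{M^4}*v,\qquad v_j=\psi*\big(e(-j\,\cdot)\,\mathsf S_mv\big),\qquad \mathsf K_mv=\sum_jv_j\,w_{j,m},$$
where $j$ ranges over the odd integers with $|j|\le2M^4$. The partition of unity gives $\mathsf S_mv=\sum_jv_j\,e(j\,\cdot)$.

The operator $\mathsf K_m$ preserves real signals, and its output has spectrum in $\mathcal V_m+[-\frac32,\frac32]$. Convolution with $\psi_D$ is bounded in both $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm w}$, uniformly for $D\ge1$. Hence (c) gives
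$$\|\mathsf K_mv\|\le e^{2b_m^7}\|v\|\quad\text{in both norms},\tag{11}$$
$$|\mathsf K_mv-\mathsf S_mv|\le e^{-\sqrt M/2}\|v\|_\infty\quad\text{outside }\mathcal N_m.\tag{12}$$
We iterate this correction as follows.

> **Algorithm 1: Correction of a step pulse**
>
> **Input:** a step pulse $u$ and a large starting index $m_0$.
>
> 1. Set $r_{m_0}=u$. Let $\mathcal A_{m_0}$ be the set of endpoints of the intervals defining $u$.
> 2. For $m=m_0,m_0+1,\dots$, set
> $$u_m=\mathsf K_m\big(r_m1_{\mathbb R\setminus\mathcal A_m}\big),\qquad r_{m+1}=r_m-u_m,$$
> $$\mathcal A_{m+1}=\big(\mathcal A_m+[-M_m^{-3},M_m^{-3}]\big)\cup\big(\mathcal N_m\cap[-M_m,M_m]\big).$$
>
> **Output:** $\tilde u=\sum_{m\ge m_0}u_m$.

**Step 2: The exceptional set.** For large $m_0$, induction using (b) shows that $\mathcal A_m$ is a union of at most $M_m$ intervals or points. Therefore
$$|\mathcal A_{m+1}|\le|\mathcal A_m|+2M_m^{-2}+2M_m^{-1/2}.$$
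The union $\mathcal A=\bigcup_m\mathcal A_m$ thus has measure less than $\epsilon$ when $m_0$ is large. Induction using (11) also gives $\|r_m\|_{\rm w}\le M_m$.

**Step 3: The residual.** We claim that
$$|r_{m+1}(t)|\le e^{-\sqrt{M_m}/3}\qquad\text{for }t\notin\mathcal A_{m+1}.\tag{13}$$
Write $M=M_m$. For $|t|>M$, the claim follows from $\|r_{m+1}\|_{\rm w}\le2^{b_m^8}$.

For $|t|\le M$, note that $\mathsf S_m$ fixes all earlier corrections, since their spectra lie in $[-M,M]$. Hence
$$r_{m+1}=(u-\mathsf S_mu)+\mathsf S_m(r_m1_{\mathcal A_m})+(\mathsf S_m-\mathsf K_m)(r_m1_{\mathbb R\setminus\mathcal A_m}).$$
The open $M^{-3}$-neighborhood of $t$ misses $\mathcal A_m$, so $u$ is constant there. The first two terms therefore have total modulus at most $3M\int_{|s|\ge M}|\psi|$. Since $t\notin\mathcal N_m$, (12) bounds the third by $Me^{-\sqrt M/2}$. This proves (13).

**Step 4: Convergence.** Write $b=b_m$. From (11) and (13),
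$$\|u_{m+1}\|_\infty\le\exp\big(2b^{56}-2^{b/2}/3\big),\qquad\|u_{m+1}\|_{\rm w}\le\exp(3b^{56}).$$
Taking the geometric mean gives
$$|u_{m+1}(t)|\le\exp\big(3b^{56}-2^{b/2}/6\big)\,e^{-\sqrt{|t|}/2}.$$
Moreover, $u_{m+1}=\psi_D*u_{m+1}$ with $D=2^{1+b^{64}}$. A Schwartz seminorm involving $k$ derivatives is therefore at most a constant times $D^k\exp(3b^{56}-2^{b/2}/6)$, which is summable over $m$.

The series for $\tilde u$ thus converges in the Schwartz space, and its spectrum lies in the closed set $\Gamma$. By (13), $\tilde u=u$ outside $\mathcal A$. ∎

**Corollary 2.** *Let $f$ and $g$ be any two nonnegative step pulses, let $k\ge3$, and let $\epsilon>0$. There are nonnegative Schwartz functions $\tilde f$ and $\tilde g$, equal to $f$ and $g$ outside a set of measure less than $\epsilon$, such that*
$$\int\prod_{i=1}^r\tilde f(t+t_i)\,dt=\int\prod_{i=1}^r\tilde g(t+t_i)\,dt$$
*for all $1\le r\le k$ and all $t_1,\dots,t_r$. In particular, $B_{\tilde f}=B_{\tilde g}$.*

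*Proof.* Apply Theorem 2, with $q=4k$ and $\epsilon/2$, to the step pulses
$$u=\big((\sqrt f+\sqrt g)/2\big)^{1/2},\qquad v=(\sqrt f-\sqrt g)/2 .$$
Put $\tilde f=(\tilde u^2+\tilde v)^2$ and $\tilde g=(\tilde u^2-\tilde v)^2$. These equal $f$ and $g$ wherever $\tilde u=u$ and $\tilde v=v$.

After expansion, the two integrals differ only in terms with an odd number of factors $\tilde v$ and an even number of factors $\tilde u$. Each such product has at most $4k$ factors. By property 1, its Fourier transform vanishes at zero, so its integral is zero. The case $r=3$ gives equality of the BFs after a Fourier transform. ∎

Taking $f=1_{[0,1]}$, $g=0$ and $\epsilon<1/2$ produces two signals with the same BF and nonzero mean whose supports have different finite measures. The occupancy hypothesis of Theorem 1 therefore cannot be removed.

## 4. Summary

We proved a dichotomy for integrable, finite-energy signals of nonzero mean. If two such signals share a BF and are not shifts of each other, then either their common spectrum has uniform density zero or their combined temporal support has positive lower density. Each alternative occurs without the other. Under the first, the two signals can agree with arbitrarily prescribed nonnegative step pulses outside a set of arbitrarily small measure.

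Theorem 1 concerns exact and complete data, and it restricts the supports of both signals. It does not cover zero-mean signals, and it provides neither a noise bound nor an inversion algorithm.
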